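\documentclass[10pt,journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{coro}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\artanh}{artanh}

\begin{document}
\title{Learning to Recommend Paths:\\ How Long a Window Until Users Follow?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A navigation platform that hides its traffic reports can persuade selfish drivers to follow socially optimal advice. Li, Courcoubetis and Duan proved this for a network with one safe path and one hidden Markov path. They conjectured that it remains true, as $K\to\infty$, for the limit policy of Q-learning on the last $K$ reports. We settle this conjecture in their symmetric two-path model.

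The conjecture is false as a statement about every instance. We give one explicit instance on which users reject the advice for every $K$. The learner sends them down a worse path because this helps it to forget bad news. For given road statistics, only one value of the safe path's cost can cause failure at infinitely many $K$, so the conjecture holds almost everywhere. Convergence is slow, however: the fraction of instances that are not incentive compatible is $\Theta(1/K)$, while the learner's table has $3^K$ states. If the platform is sufficiently patient and the safe path is worse in both road states, the window needed is of the order of the road's mixing time. For large $K$ there are also instances, depending on $K$, in which nearly half of all users, or more, are sent down such a path. Finally, for every $K$, failures remain when more stochastic paths are added.
\end{abstract}

\section{Introduction}

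A navigation service learns about a road only when it sends a driver there, and the driver is free to go elsewhere. Its advice must therefore be incentive compatible (IC): a driver who understands how the advice is produced should want to take it.

Li, Courcoubetis and Duan \cite{LCD} study this requirement on two paths. Path P2 has a known cost $c_M$. Path P1 switches between a good and a bad state, which drivers observe with noise. They prove that the optimal platform is IC under an information restriction mechanism (IRM), which shows each driver her recommendation and nothing else. The optimal platform needs a model of the road, so they also consider a model-free platform that runs Q-learning on a window of the last $K$ reports. In their experiments this platform violates IC on a set of parameters that shrinks quickly and is negligible by $K=6$. They conjecture that IRM makes it IC as $K\to\infty$ \cite[Section VI]{LCD}.

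We determine how far their guarantee extends to this platform. The obstacle is that Q-learning treats the window as the state of the world. When a hazard report leaves the window, the learner behaves as if the road had improved. A trip on P1 tends to replace the old hazard report with a new one, and a trip on P2 does not. The learner is therefore willing to pay for not looking at the road. The drivers bear that cost and gain nothing from it.

Incentives for exploration without payments have been studied in \cite{KMP,MSS}, and for routing with congestion in \cite{MPOA,LD}. These works design the policy so as to meet the incentive constraints. Ramalingam, Bastani and Roth \cite{RBR} obtain approximate IC from the regret guarantees of online learners. We ask whether a given learner, which has no such guarantee, is exactly IC.

The limit of Q-learning under partial observation was identified by Singh, Jaakkola and Jordan \cite{SJJ}. Kara and Y\"uksel \cite{KY} extended this to finite windows and proved near optimality under filter stability; see also \cite{DKY,JK}. Golowich, Moitra and Rohatgi \cite{GMR} showed that informative observations make a short window accurate in expectation, with no mixing assumption. These bounds on value do not decide IC, because a driver conditions on her recommendation, however rare it is. Closest to our mechanism are the ``non-Markovian shortcuts'' of Toro Icarte et al.\ \cite{TI}. These are spurious transitions that draw Q-learning away from an optimal policy, and they note that a larger memory tends to remove them. In our first example no window length removes the effect. Windows can also be worse than other memories of the same size \cite{KES}. That is not the cause here, since in Sections \ref{sec:fixed} and \ref{sec:rate} our examples have an optimal policy that needs no memory. We know of no earlier proof or disproof of the conjecture.

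Our results concern the symmetric model and the limit policy of Q-learning used in \cite{LCD}. They are as follows.
\begin{itemize}
\item There is a fixed instance on which IC fails for every $K\ge1$. With the road parameters and discount factor of the experiments in \cite{LCD}, and $c_M\approx0.811$, it fails for all large $K$ (Theorem \ref{thm:fixed}).
\item These examples use a critical cost $c_M=c^*$. For every other cost, IC holds for all large $K$ (Theorem \ref{thm:ic}).
\item The fraction of instances on which IC does not hold is $\Theta(1/K)$ (Theorem \ref{thm:volume}). Reducing it to $\delta$ thus takes a table with $2^{\Theta(1/\delta)}$ states. The set of IC instances is not monotone in $K$.
\item The worst violation does not shrink. For large $K$, on instances that depend on $K$, a share of at least $1/2-o(1)$ of the users is sent down a path that is worse in both road states (Theorem \ref{thm:half}).
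\end{itemize}

Section \ref{sec:model} sets up the model. Section \ref{sec:fixed} gives the counterexample, and Section \ref{sec:ic} shows that its cost is the only exceptional one. Section \ref{sec:rate} contains the bounds in terms of $K$, Section \ref{sec:multi} treats several stochastic paths, and Section \ref{sec:end} concludes. Every proof that is sketched in the text is given in full in an appendix.

\section{System Model and Problem Formulation}\label{sec:model}

\subsection{Network Model}
We use the model of \cite{LCD} under its symmetry assumption, with hazard cost $1$. One user travels in each epoch. The state $S_t$ of P1 is $+1$ (bad) or $-1$ (good), and it stays the same from one epoch to the next with probability $q$. A trip on P1 meets a hazard with probability $p$ in the bad state and $1-p$ in the good state. It costs $1$ if there is a hazard and $0$ otherwise. A trip on P2 costs $c_M$. The discount factor is $\beta$. An \emph{instance} is a tuple
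\[
(p,q,\beta,c_M)\in(\tfrac12,1)\times(\tfrac12,1)\times(0,1)\times(0,1].
\]
Throughout we write
\[
\eps=2p-1,\qquad r=2q-1,\qquad b=1-p,\qquad h=\artanh\eps,\qquad \Lambda=\frac1{1-\beta}.
\]
Rescaling every cost by $C\mapsto(2C-1)/\eps$ changes no decision. After rescaling, P1 has expected cost $S_t$ and P2 costs $\theta=(2c_M-1)/\eps$. We use these units unless stated otherwise.

\subsection{Q-learning Platform Model}
The report $y_t$ is $+1$ after a hazard, $-1$ after a trip on P1 without a hazard, and $0$ after a trip on P2. We abbreviate $\pm1$ to $\pm$. A belief is represented by the mean $m$ of the state. On P1, report $y=\pm$ has probability $P(y|m)=(1+\eps ym)/2$. After any report $y\in\{+,-,0\}$, the next belief is
\[
F_y(m)=r\,\frac{m+\eps y}{1+\eps ym}.
\]
For a word $u$ of reports, $F_u$ applies these maps from the oldest symbol to the newest.

A \emph{window} is a word $w\in\{+,-,0\}^K$. Its belief is $m(w)=F_w(0)$. We write $w\circ y$ for the window obtained by deleting the oldest symbol and appending $y$. The limit of Q-learning considered in \cite[Section VI-A]{LCD} is the unique solution of
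\begin{equation}\label{eq:Q}
\begin{aligned}
\bar Q(w,1)&=m(w)+\beta\sum_{y=\pm}P(y|m(w))\,\bar V(w\circ y),\\
\bar Q(w,2)&=\theta+\beta\,\bar V(w\circ0),\qquad\qquad \bar V(w)=\min_a\bar Q(w,a).
\end{aligned}
\end{equation}
It corresponds to training with actions drawn independently of the reports \cite{SJJ,KY}. As in \cite{LCD}, we take \eqref{eq:Q} as the definition of the platform. It is the Bellman equation of a finite Markov decision process, which we call the \emph{window MDP}. A \emph{greedy policy} assigns to each $w$ a minimiser of $\bar Q(w,\cdot)$.

\subsection{Incentive Compatibility}
When a greedy policy is followed on the real road, $(S_t,w_t)$ is a finite Markov chain. A \emph{steady state} is a stationary version of this chain, indexed by all integers. Under IRM a user sees only her recommendation $a_t\in\{1,2\}$. She is willing to follow it if
\begin{equation}\label{eq:IC}
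E[(S_t-\theta)\one_{\{a_t=1\}}]\le0\quad\text{and}\quad E[(S_t-\theta)\one_{\{a_t=2\}}]\ge0 .
\end{equation}

\begin{definition}
The platform \emph{is IC at $K$} if \eqref{eq:IC} holds for every greedy policy and every steady state. It \emph{fails at $K$} if \eqref{eq:IC} is violated for every greedy policy and every steady state.
\end{definition}

Thus none of our results depends on tie-breaking. The numerical test in \cite{LCD} uses $m(w_t)$ in place of $S_t$ in \eqref{eq:IC}. The proofs for Sections \ref{sec:fixed}--\ref{sec:rate} apply to that test as well.

Let $m^*\in(0,r)$ be the positive fixed point of $F_+$, which solves $\eps m^2+(1-r)m-r\eps=0$. It is the belief after an infinite run of hazards. In the original units, the expected cost of P1 at this belief is the \emph{critical cost}
\begin{equation}\label{eq:cstar}
c^*=\frac{1+\eps m^*}{2}=\frac{q+\sqrt{(1-q)^2+(2q-1)(2p-1)^2}}{2}\in(\tfrac12,p).
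\end{equation}

\begin{lemma}\label{lem:filter}
The belief updates have the following properties.
\begin{enumerate}
\item[(i)] Each $F_y$ is strictly increasing and maps $(-m^*,m^*)$ into itself. Also $F_-\le F_0\le F_+$ and $F_{-y}(-m)=-F_y(m)$.
\item[(ii)] $F_u(1)-F_u(-1)\le2r^{|u|}$ for every word $u$.
\item[(iii)] If $|m|\le m^*$, then $F_+(m)-m$ and $m-F_-(m)$ are both at least $\eps(m^*-|m|)$.
\item[(iv)] In a steady state, $\mu_t=E[S_t\mid y_s,\ s<t]$ satisfies $|\mu_t-m(w_t)|\le2r^K$ and $\mu_t<m^*$ almost surely.
\end{enumerate}
\end{lemma}

Part (ii) is a form of Birkhoff's contraction estimate \cite{B}. Appendix \ref{app:filter} proves all four parts.

\section{A Fixed Instance on Which Every Window Fails}\label{sec:fixed}

Suppose that $c_M\ge c^*$, that is, $\theta\ge m^*$. Starting from the stationary belief, no sequence of reports makes P2 as cheap as P1. The optimal platform therefore always recommends P1, and any recommendation of P2 will be refused. We first give a criterion for Q-learning to make such a recommendation.

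Let $U(w)$ be the cost of always choosing P1 in the window MDP. It does not depend on $\theta$. We have $|U|\le\Lambda$, and $U$ changes sign when every symbol of $w$ is negated. Order windows coordinatewise. By Lemma \ref{lem:filter}(i), $m(w)$ is increasing in $w$. If two runs draw their reports from the same uniform random variables, their windows therefore stay ordered. We call this the \emph{monotone coupling}. It shows that $U$ is increasing.

\begin{lemma}\label{lem:test}
If $\theta\ge m^*$ and $U(w)>\theta+\beta U(w\circ0)$ for some $w\in\{+,-\}^K$, then the platform fails at $K$.
\end{lemma}
\begin{proof}
Suppose that P2 has probability zero in some steady state of a greedy policy. Each report $\pm$ has conditional probability at least $b$, so every window in $\{+,-\}^K$ occurs, and the policy chooses P1 on all of them. This set is closed under P1, so $\bar V=U$ on it. Since $\bar V\le U$ everywhere,
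\[
U(w)=\bar V(w)\le\theta+\beta\bar V(w\circ0)\le\theta+\beta U(w\circ0),
\]
a contradiction. Hence P2 has positive probability. By Lemma \ref{lem:filter}(iv),
$E[(S_t-\theta)\one_{\{a_t=2\}}]=E[(\mu_t-\theta)\one_{\{a_t=2\}}]<0$.
\end{proof}

\begin{theorem}\label{thm:fixed}
Let $c_M=c^*$.
\begin{enumerate}
\item[(a)] If $\displaystyle 4p(1-p)\le\frac{\beta(1-\beta)}2\Big(\frac{1-r^2}{1+r^2}\Big)^2$, the platform fails at every $K\ge1$.
\item[(b)] If $4\beta(c^*)^2\ge1$, the platform fails at all sufficiently large $K$.
\end{enumerate}
At each such $K$, it also fails for all $c_M$ in an interval of positive length with left endpoint $c^*$.
\end{theorem}

For any $q$ and $\beta$, part (a) applies once the reports are accurate enough. An explicit instance is
\[
p=0.99,\qquad q=0.75,\qquad\beta=0.5,\qquad c_M=c^*=0.7433\ldots,
\]
where the condition reads $0.0396\le0.045$. For any $p$ and $q$, part (b) applies once $\beta$ is close enough to $1$. It covers the values $p=q=\beta=0.9$ used in \cite{LCD}, for which $c^*=0.8112\ldots$.

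\emph{Sketch of Proof:} We apply Lemma \ref{lem:test} to the window $+^K$. Skipping one observation costs $m^*-m(+^K)$, which is exponentially small. It also gives the earlier hazard reports more weight in later beliefs, so more bad news disappears when they leave the window. This benefit is exponentially small too, and we compare the two through an exact formula. Under (a), forgetting the first report already outweighs the cost. Under (b), the ratio of the total benefit to the cost tends to infinity. The full proof is in Appendix \ref{app:fixed}.

\section{Incentive Compatibility Away from the Critical Cost}\label{sec:ic}

We now show that no other cost gives such an example. The proof does not require the optimal policy to be of threshold type.

\begin{theorem}\label{thm:ic}
The platform is IC at $K$ whenever
\begin{equation}\label{eq:suff}
\min\{|c_M-c^*|,\ |c_M-(1-c^*)|\}>\frac{12\,(2q-1)^K}{\beta(1-\beta)^3(1-p)} .
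\end{equation}
Moreover, for every $c_M\ne c^*$, including $c_M=1-c^*$, it is IC at all sufficiently large $K$.
\end{theorem}

\begin{proof}
Put $\Delta=\big||\theta|-m^*\big|$ and $\eta=2\Lambda^2r^K$. Condition \eqref{eq:suff} is equivalent to
\begin{equation}\label{eq:margin}
\eps\Delta>\frac{12\Lambda\eta}{\beta b},
\end{equation}
and it implies $\eps\Delta>24\eta$.

We measure savings relative to always using P2. Let $W(m)$ be the optimal discounted saving on the real road from belief $m$. Then $W=\max\{G_1,G_2\}$, where
\[
G_1(m)=\theta-m+\beta J(m),\qquad G_2(m)=\beta W(rm),\qquad J(m)=\sum_{y=\pm}P(y|m)W(F_y(m)).
\]
Clearly $W(m)\ge\max\{0,\theta-m\}$. The saving of a fixed history-dependent policy is affine in $m$, so $W$ is convex. It is also $\Lambda$-Lipschitz. Indeed, if $|\theta|\le1$, the expected saving in each epoch lies in $[\theta-1,\theta+1]$, so each affine function has slope at most $\Lambda$ in absolute value. If $|\theta|>1$, a constant policy is optimal and the slope is $0$ or $-1/(1-\beta r)$.

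Since $\sum_yP(y|m)F_y(m)=rm$, convexity gives $I(m):=J(m)-W(rm)\ge0$. The advantage of P1 is
\[
\Gamma(m):=G_1(m)-G_2(m)=\theta-m+\beta I(m).
\]

We compare this with the window MDP by a standard argument, as in \cite{KY}. Let $\bar W=\theta\Lambda-\bar V\ge0$, $\bar G_a=\theta\Lambda-\bar Q(\cdot,a)$ and $\xi=\max_w|\bar W(w)-W(m(w))|$. Lemma \ref{lem:filter}(ii) gives $|m(w\circ y)-F_y(m(w))|\le2r^K$. The two Bellman equations then yield $\xi\le\beta(\xi+2\Lambda r^K)$, so $\xi+2\Lambda r^K\le\eta$. Therefore
\begin{equation}\label{eq:approx}
|\bar W(w\circ y)-W(F_y(m(w)))|\le\eta,\qquad|\bar G_a(w)-G_a(m(w))|\le\eta .
\end{equation}
In particular, a greedy policy chooses P1 only if $\Gamma(m(w))\ge-2\eta$, and P2 only if $\Gamma(m(w))\le2\eta$.

\emph{Case 1: $\theta>m^*$.} Under \eqref{eq:margin}, $\Gamma(m(w))\ge\Delta>2\eta$ for all $w$. The platform always recommends P1, and \eqref{eq:IC} holds because $E[S_t]=0<\theta$.

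\emph{Case 2: $\theta\le-m^*$.} On $[-m^*,m^*]$ we have $W=0$ and $\Gamma(m)=\theta-m$. Under \eqref{eq:margin} the platform always recommends P2, and \eqref{eq:IC} holds because $\theta<0$.

Now let $\theta=-m^*$, that is, $c_M=1-c^*$. Take $K$ so large that $2\eta<(1-r)m^*$. A window ending in $0$ or $+$ has $m(w)\ge-rm^*$, so P2 is chosen there, and then forever. Each epoch produces such a window with probability at least $b$. Hence only P2 is recommended in a steady state, and \eqref{eq:IC} holds again.

\emph{Case 3: $|\theta|<m^*$.} Assume \eqref{eq:margin}. We treat the two recommendations in turn.

Suppose that P2 is chosen at a window whose belief $m$ satisfies $m\le\theta+\eta$. From $\Gamma(m)\le2\eta$ we get $m\ge\theta-2\eta$ and $I:=I(m)\le3\eta/\beta$. Let $g=\eps(m^*-|m|)$, so that $g\ge\eps\Delta-2\eta$. Let $\ell\le W$ be an affine function that agrees with $W$ at $rm$. Then
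\[
\sum_{y=\pm}P(y|m)\,(W-\ell)(F_y(m))=I .
\]
Both weights are at least $b$, and $W-\ell$ is convex and nonnegative. Hence $W-\ell\le I/b$ on $[F_-(m),F_+(m)]$. This interval contains $m\pm g$ by Lemma \ref{lem:filter}(iii). Using $\Gamma(m-g)\ge g-\eta$, we obtain
\begin{align*}
G_2(m)&\ge W(m)-2\eta\ge\ell(m)-2\eta,\\
G_2(m+g)&\le\ell(m+g)+I/b,\\
G_2(m-g)&\le\ell(m-g)+I/b-(g-\eta).
\end{align*}
Convexity of $G_2$ forces $g\le5\eta+2I/b$. Thus $\eps\Delta\le7\eta+6\eta/(\beta b)<10\eta/(\beta b)$, contrary to \eqref{eq:margin}. So P2 is chosen only when $m(w_t)>\theta+\eta$. Then $\mu_t>\theta$, which proves the second inequality in \eqref{eq:IC}.

Next suppose that P1 is chosen at a window $w$ with belief $m$. We claim that
\begin{equation}\label{eq:J}
J(m)\ge b\eps\Delta/4 .
\end{equation}
Let $m'=\theta+\eps\Delta/4$, so that $m^*-|m'|\ge3\Delta/4$. If $m\le m'$, then $F_-(m)\le F_-(m')\le\theta-\eps\Delta/2$, and so $J(m)\ge b\eps\Delta/2$. If $m>m'$, then $\bar G_1(w)=\bar W(w)\ge0$ gives $G_1(m)\ge-\eta$. Hence $J(m)\ge\eps\Delta/4-\eta\ge\eps\Delta/8$. As $b<1/2$, the claim follows.

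Let $\bar J(w)=\sum_yP(y|m(w))\bar W(w\circ y)$. By \eqref{eq:approx}, $\bar J(w)\ge J(m(w))-\eta$. Write $E_t$ for expectation on the real road given the reports before time $t$. Suppose $a_t=1$. Since $0\le\bar W\le2\Lambda$, Lemma \ref{lem:filter}(iv) gives $|E_t\bar W(w_{t+1})-\bar J(w_t)|\le\eta$. Also $\bar W(w_t)=\theta-m(w_t)+\beta\bar J(w_t)$. By \eqref{eq:J} and \eqref{eq:margin},
\[
\theta-m(w_t)+E_t\bar W(w_{t+1})-\bar W(w_t)\ \ge\ (1-\beta)\bar J(w_t)-\eta\ \ge\ \frac{b\eps\Delta}{4\Lambda}-2\eta\ \ge\ \eta .
\]
If $a_t=2$, then $\bar W(w_{t+1})-\bar W(w_t)=(1-\beta)\bar W(w_{t+1})\ge0$. In a steady state the increments of $\bar W(w_t)$ have mean zero. Adding the two cases gives
\[
E[(\theta-m(w_t))\one_{\{a_t=1\}}]\ge\eta\Pr[a_t=1].
\]
Since $|\mu_t-m(w_t)|\le\eta$, the first inequality in \eqref{eq:IC} follows.
\end{proof}

\section{Window Length and the Extent of Failure}\label{sec:rate}

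\subsection{The Window Must Match the Mixing Time}

Condition \eqref{eq:suff} asks for a window of order $1/(1-q)$. One might hope for much less when the reports are informative, since a few of them identify the state with good probability. The next result rules this out.

\begin{proposition}\label{prop:mix}
For every compact interval $\mathcal P\subset(\frac12,1)$ there are $\beta_0<1$, $K_0$ and $\alpha>0$ with the following property. If $p\in\mathcal P$, $\beta\ge\beta_0$ and $p\le c_M\le1$, the platform fails at every $K$ with
\[
K_0\le K\le\frac{\alpha}{1-q}.
\]
\end{proposition}

\emph{Sketch of Proof:} Consider a window of alternating reports. They cancel each other, so the oldest report keeps its influence when $K(1-q)$ is small. In the window MDP, a trip on P1 passes this influence on to later reports, where it persists. A trip on P2 erases it. If the oldest report is a hazard, a patient learner prefers to erase it. The full proof is in Appendix \ref{app:mix}.

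\begin{coro}\label{cor:mix}
Fix $p$, a cost $c_M>p$, and $\beta\ge\beta_0$, where $\beta_0$ is given by Proposition \ref{prop:mix} for this $p$. As $q\to1$, the least $K$ from which on the platform is always IC is $\Theta(1/(1-q))$. If $p\le3/4$, the platform is nevertheless IC at $K=1$.
\end{coro}
\begin{proof}
The lower bound is Proposition \ref{prop:mix}. The upper bound follows from Theorem \ref{thm:ic}, because the left side of \eqref{eq:suff} is at least $c_M-p$ and $r^K\le e^{-2K(1-q)}$.

For $K=1$ we have $U(0)=0$ and $U(\pm)=\pm r\eps/(1-\beta r\eps^2)$. If $\eps\le1/2$, then $U(w)\le2/3<\theta+\beta U(0)$ for every $w$. So $\bar V=U$, and the only greedy policy always chooses P1.
\end{proof}

In particular, lengthening the window can destroy IC.

\subsection{The Fraction of Instances That Fail}

The conjecture in \cite{LCD} is phrased in terms of the range of parameters on which users follow. We can now give the exact order at which this range fills the parameter space.

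\begin{theorem}\label{thm:volume}
Draw the instance uniformly from $(\frac12,1)^2\times(0,1)^2$. There is an absolute constant $\alpha_0>0$ such that, for every $K\ge1$,
\[
\frac{\alpha_0}{K}\le\Pr[\text{the platform fails at }K]\le\Pr[\text{the platform is not IC at }K]\le\frac{11}{K}.
\]
\end{theorem}
\begin{proof}
Let $A=48/(\beta(1-\beta)^3(1-p))$. By Theorem \ref{thm:ic}, for given $(p,q,\beta)$ the costs at which the platform is not IC have measure at most $\min\{1,Ar^K\}$. The variable $r$ is uniform on $(0,1)$, and
\[
\int_0^1\min\{1,Ar^K\}\,dr\le\int_0^\infty\min\{1,Ae^{-Ks}\}\,ds=\frac{1+\ln A}{K}.
\]
Since $E[\ln A]=5+\ln96<10$, the upper bound follows.

For the lower bound, apply Proposition \ref{prop:mix} with $\mathcal P=[0.6,0.9]$ and $c_M\ge0.9$. For $K\ge K_0$, the probability of failure is at least $0.06\,(1-\beta_0)\min\{1,2\alpha/K\}$. For each of the finitely many smaller $K$ it is positive. Indeed, the condition of Theorem \ref{thm:fixed}(a) holds on a set of $(p,q,\beta)$ of positive measure, and each such triple has an interval of failing costs.
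\end{proof}

\subsection{The Share of Users Who Are Misdirected}

So far, the rejected recommendation could be a rare event. We now show that it can be given to about half of the users, however long the window is.

\begin{theorem}\label{thm:half}
Fix $p\in(\frac12,1)$, $c_M\in[p,1]$ and $\delta>0$. Let $K$ be sufficiently large, let $\beta=1-K^{-2}$, and let $q$ be sufficiently close to $1$, depending on $K$. Then every greedy policy, in every steady state, recommends P2 with probability at least $\frac12-\delta$.
\end{theorem}

In the original units, each of these users would save at least $c_M-p$ in expectation by disobeying. If all obey, the average cost is at least $\frac12+(\frac12-\delta)(c_M-p)$, whereas always using P1 costs $\frac12$. With $c_M=1$ and $p$ near $\frac12$, this lower bound on the ratio approaches $3/2$.

\emph{Sketch of Proof:} In the window MDP, about $K$ trips on P2 suffice to replace any belief with a lasting belief that the road is good. This bounds the learner's value function. If the road is in fact bad, a window with many reports almost always shows it. The bound then leaves room for only $o(K)$ further trips on P1, in expectation, before the window is nearly cleared. So P1 is hardly used while the road is bad, which is half of the time. The full proof is in Appendix \ref{app:half}.

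\section{Extension to Several Stochastic Paths}\label{sec:multi}

With a second stochastic path, the experiments in \cite[Section VII]{LCD} found no violation of IC for any tested $K$. Violations do exist outside the tested parameter grids.

Consider P2 together with $n\ge1$ independent copies of P1. The window records the path and the report of each of the last $K$ trips. The window MDP is defined as before, with one belief for each stochastic path. IC means that, given her recommendation, no user prefers another path. In this section costs are in the original units.

\begin{proposition}\label{prop:multi}
For every $n$ and $K$, the platform fails at $K$ on the nonempty open set of instances with
\[
c_M<\lambda_0:=\frac{4^{-n}}{2(K+1)},\qquad1-\beta<\frac{c_M}4,\qquad1-r\eps^2<\frac{1-\beta}2 .
\]
On this set its average cost is at least $\lambda_0$, which can be an arbitrarily large multiple of $c_M$.
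\end{proposition}
\begin{proof}
In the window MDP, start from the window $0^K$ of $K$ trips on P2. Use one stochastic path until its first hazard, and P2 thereafter. The first trip meets a hazard with probability $1/2$. Each later trip on that path has belief at most $F_-(0)=-r\eps$, so its hazard probability is at most $(1-r\eps^2)/2<1/(4\Lambda)$. The time $\tau$ of the first hazard therefore satisfies $E[\beta^\tau]\le3/4$, and
\[
\bar V(0^K)\le1+\tfrac34c_M\Lambda<c_M\Lambda .
\]
If P2 were greedy at $0^K$, we would have $\bar V(0^K)=c_M\Lambda$. So every greedy policy uses a stochastic path at least once in any $K+1$ consecutive epochs.

The hypotheses give $1-q<1/(2K)$, so $q^K\ge1/2$. With probability $(q^K/2)^n\ge4^{-n}$, all stochastic paths are bad throughout these $K+1$ epochs. The average cost is thus at least $p\,4^{-n}/(K+1)\ge\lambda_0>c_M$. Hence, after some recommendation, a user strictly prefers P2.
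\end{proof}

The cause here differs from that in the earlier sections. The platform explores too often, because it cannot remember bad news for more than $K$ epochs.

\section{Conclusion}\label{sec:end}

In the symmetric two-path model, information restriction makes the Q-learning platform IC for all long windows unless the safe path has one critical cost. At that cost it can fail for every window. The fraction of instances on which it fails is of order $1/K$, and its worst violations do not vanish as $K$ grows. These results concern the fixed point \eqref{eq:Q}. Training rules whose actions depend on the reports can have other limits, and we leave their incentive properties open.

\appendices

\section{Proof of Lemma \ref{lem:filter}}\label{app:filter}

Part (i) follows directly from the formula for $F_y$, together with $F_+(m^*)=m^*$ and $F_-(-m^*)=-m^*$.

For (ii), use the coordinate $s=\artanh m$. In it, $F_y$ becomes $s\mapsto\varphi(s+hy)$, where
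\begin{equation}\label{eq:phi}
\varphi(s)=\artanh(r\tanh s),\qquad\varphi'(s)=\frac{r(1-\tanh^2s)}{1-r^2\tanh^2s}\le1 .
\end{equation}
The derivative is even and decreases in $|s|$. So an interval of half-length $l$ is mapped to one of half-length at most $\varphi(l)$, and $\tanh\varphi(l)=r\tanh l$. Starting from the whole line, after $|u|$ steps the half-length satisfies $\tanh l\le r^{|u|}$. The derivative of $\tanh$ is also even and decreasing in $|s|$, so in the coordinate $m$ this interval has length at most $2\tanh l$.

For (iii), by symmetry let $0\le m\le m^*$. Since $m^*\le r$,
\[
F_+(m)-m=\frac{r\eps-(1-r)m-\eps m^2}{1+\eps m}=\frac{\eps(m^*-m)(m+r/m^*)}{1+\eps m}\ge\eps(m^*-m).
\]
Moreover,
\[
m-F_-(m)=\frac{r\eps+(1-r)m-\eps m^2}{1-\eps m}\ge F_+(m)-m .
\]

For (iv), actions are functions of past reports, so Bayes' rule gives $\mu_{t+1}=F_{y_t}(\mu_t)$. Thus $\mu_t=F_{w_t}(\mu_{t-K})$, and (ii) gives the first claim. Applying (i) and (ii) to longer and longer histories gives $|\mu_t|\le m^*$. If $\mu_t=m^*$, then $y_{t-1}=+$ and $\mu_{t-1}=m^*$. All past reports are then hazards, which has probability zero because $p<1$. \qed

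\section{Proof of Theorem \ref{thm:fixed}}\label{app:fixed}

Put
\[
\Psi_K=U(+^K)-m^*-\beta U(+^{K-1}0).
\]
If $\Psi_K>0$, Lemma \ref{lem:test} gives failure for every admissible $\theta\in[m^*,m^*+\Psi_K)$. So it suffices to prove that $\Psi_K>0$. Write
\[
m_j=F_{+^j}(0),\qquad \delta_j=m^*-m_j>0,\qquad \kappa=r(1-\eps^2).
\]

\emph{Step 1: an exact formula.} Define
\[
D(w)=1+\tfrac12\beta\eps\,\big(U(w\circ+)-U(w\circ-)\big).
\]
Since $U$ is increasing and $|U|\le\Lambda$, we have $1\le D\le1+\beta\Lambda=\Lambda$.

Run the real road from a window $w_0$ with initial belief $\mu_0=m(w_0)$. In this appendix, $\mu_t$ denotes the exact belief in that run. Whenever P1 is used at time $t$, the equation defining $U$ can be written as
\[
U(w_t)=\mu_t+\beta E_tU(w_{t+1})-X_t,\qquad X_t=(\mu_t-m(w_t))D(w_t).
\]
Whatever paths are used, $E[\mu_t]=r^t\mu_0$. So if P1 is always used,
\begin{equation}\label{eq:tele}
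U(w_0)=\frac{m(w_0)}{1-\beta r}-\sum_{t\ge1}\beta^tE[X_t].
\end{equation}
Lemma \ref{lem:filter}(ii) gives $|X_t|\le2\Lambda r^K$. Hence, for every window $w$,
\begin{equation}\label{eq:Ulin}
\Big|U(w)-\frac{m(w)}{1-\beta r}\Big|\le2\Lambda^2r^K .
\end{equation}

Now take $w_0=+^K$. Let $E$ refer to the run that always uses P1, and $E'$ to the run that uses P2 at time $0$ and P1 afterwards. For $t>K$, the window $w_t$ does not contain $y_0$, so $(S_t,w_t)$ has the same law in both runs. In either run the mean of $X_t$ equals that of $(S_t-m(w_t))D(w_t)$. Thus $E'[X_t]=E[X_t]$ for $t>K$. Telescoping the second run from time $1$ and subtracting it from \eqref{eq:tele} gives
\begin{equation}\label{eq:Psi}
\Psi_K=-\delta_K+\sum_{t=1}^K\beta^t\big(E'[X_t]-E[X_t]\big).
\end{equation}

\emph{Step 2: the terms of the sum.} Let $P_z(u)$ be the probability of the reports $u$ from initial belief $z$, when P2 is used exactly at the zeros of $u$. Let $n(u)$ be the number of nonzero symbols of $u$. Then
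\begin{equation}\label{eq:mobius}
F_u(z')-F_u(z)=\frac{(z'-z)\,r^{|u|}\big((1-\eps^2)/4\big)^{n(u)}}{P_z(u)\,P_{z'}(u)} .
\end{equation}
For one symbol this is a direct calculation. The general case follows by composition.

Fix $1\le t\le K$ and put $z=m_{K-t}$. We have $w_t=+^{K-t}yv$ with $v\in\{+,-\}^{t-1}$, where $y=\pm$ in the first run and $y=0$ in the second. The word $yv$ has probability $P_{m_K}(yv)$, and
\[
\mu_t-m(w_t)=F_{yv}(m_K)-F_{yv}(z).
\]
Let $s$ be the conditional mean of $S_0$ given $v$, under initial belief $z$. Since $y_0$ and $v$ are independent given $S_0$,
\[
P_z(yv)=P_z(0v)\,\frac{1+\eps ys}2\qquad(y=\pm).
\]
Write $D_y=D(+^{K-t}yv)$. By \eqref{eq:mobius},
\begin{equation}\label{eq:RB}
E'[X_t]-E[X_t]=\sum_vR_t(v)B_t(v),
\end{equation}
where
\[
R_t(v)=\frac{(m_K-z)\,r\,(\kappa/4)^{t-1}}{P_z(0v)}>0,\qquad
B_t(v)=D_0-\sum_{y=\pm}\frac{1-\eps^2}{2(1+\eps ys)}\,D_y .
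\]

The prior odds of $S_0$ are within a factor $(1+r)/(1-r)$ of $1$, because $|z|\le r$. So is the likelihood ratio of $v$, because $v$ depends on $S_0$ only through $S_1$. Hence $|s|\le\bar s:=2r/(1+r^2)<1$. The coefficients of $D_+$ and $D_-$ in the sum above therefore add up to
\begin{equation}\label{eq:omega}
\frac{1-\eps^2}{1-\eps^2s^2}\le\omega:=\frac{1-\eps^2}{1-\eps^2\bar s^2}<1 .
\end{equation}

Applying \eqref{eq:mobius} to the single symbol $+$ gives
\begin{equation}\label{eq:delta}
\delta_{j+1}=\frac{\kappa\,\delta_j}{(1+\eps m^*)(1+\eps m_j)}\le\kappa\,\delta_j .
\end{equation}
So $m_K-z=\delta_{K-t}-\delta_K$ lies between $(1-\kappa)\delta_{K-t}$ and $\delta_{K-t}$. The $2^{t-1}$ numbers $P_z(0v)$ sum to $1$, so the sum of their reciprocals is at least $4^{t-1}$. Each of them is at least $b^{t-1}$. Consequently
\begin{equation}\label{eq:R}
r(1-\kappa)\kappa^{t-1}\delta_{K-t}\le\sum_vR_t(v)\le b^{-t}\delta_{K-t}.
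\end{equation}

\emph{Step 3: part (a).} We have $1-\eps^2=4p(1-p)$ and $1-\bar s^2=\big((1-r^2)/(1+r^2)\big)^2$. The hypothesis therefore gives $\omega\le\beta(1-\beta)/2$. By \eqref{eq:omega}, $B_t(v)\ge1-\omega\Lambda\ge1/2$ for all $t$ and $v$. Keep only the term $t=1$ in \eqref{eq:Psi}. By \eqref{eq:delta} and \eqref{eq:R},
\[
\Psi_K\ge r\,\delta_{K-1}\Big(\frac{\beta(1-\kappa)}2-(1-\eps^2)\Big).
\]
This is positive, because $\kappa<1-\eps^2\le\omega\le\beta(1-\beta)/2<\beta$.

\emph{Step 4: part (b).} The constants in this step depend only on $(p,q,\beta)$. After a common symbol is appended, the three windows $+^{K-t}yv$ agree in their last $t$ symbols. Lemma \ref{lem:filter}(ii) and \eqref{eq:Ulin} give
\[
|D_y-D_0|\le2\Lambda r^t+4\Lambda^2r^K\le6\Lambda^2r^t .
\]
Hence $B_t(v)\ge1-\omega-6\Lambda^2r^t$. So there is a constant $t_0$ such that $B_t(v)\ge(1-\omega)/2$ for $t_0<t\le K$. For $t\le t_0$ we use $B_t(v)\ge-\Lambda$.

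Let $\rho=\kappa/(1+\eps m^*)^2$. By \eqref{eq:delta}, $\rho\le\delta_{j+1}/\delta_j\le\rho(1+\delta_j)$ and $\sum_j\delta_j<\infty$. Thus $m^*\rho^j\le\delta_j\le C\rho^j$ for a constant $C$. Combining \eqref{eq:Psi}, \eqref{eq:RB} and \eqref{eq:R}, we obtain constants $C_1,C_2>0$ such that
\[
\Psi_K\ge\rho^K\Big(C_1\sum_{t=t_0+1}^K(\beta\kappa/\rho)^t-C_2\Big).
\]
By \eqref{eq:cstar}, $\beta\kappa/\rho=4\beta(c^*)^2\ge1$. The sum diverges as $K\to\infty$, so $\Psi_K>0$ for all large $K$. \qed

\section{Proof of Proposition \ref{prop:mix}}\label{app:mix}

Here $m^*<1\le\theta\le1/\eps$. Let $v$ be an alternating word of $K-1$ signs, and let $\bar v$ be its negation. Let $w^+$ and $w^-$ be the windows formed by putting $+$ and $-$, respectively, before $v$.

Suppose that the inequality in Lemma \ref{lem:test} holds neither at $w^+$ nor at the negation of $w^-$. Then $U(w^+)\le\theta+\beta U(v0)$ and $-U(w^-)\le\theta+\beta U(\bar v0)$. Since $U(\bar v0)=-U(v0)$, adding them gives $U(w^+)-U(w^-)\le2\theta$. It therefore suffices to show that
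\begin{equation}\label{eq:gap}
U(w^+)-U(w^-)>2/\eps .
\end{equation}

Let $\eps_0$ be the least value of $\eps$, and $h_1$ the largest value of $h$, for $p\in\mathcal P$. Choose an integer $n\ge2$ with $\big((2-\eps_0^2)/(2+\eps_0^2)\big)^{n-1}\le1/4$. Put $\chi=\frac12(\eps_0^2/4)^n$, and choose an integer $T>\max\{n,\,8/(\chi\eps_0^2)\}$. Set
\[
K_0=T,\qquad\beta_0=2^{-1/T},\qquad\alpha=\tfrac18\eps_0\,e^{-2h_1(T+2)} .
\]
Run the window MDP under P1 from $w^+$ and $w^-$, using the monotone coupling. Denote the windows by $w_t^\pm$ and the reports by $y_t^\pm$. Then
\begin{equation}\label{eq:couple}
U(w^+)-U(w^-)=E\sum_{t\ge0}\beta^t\big(m(w_t^+)-m(w_t^-)\big),
\end{equation}
and every summand is nonnegative.

Let $Z(w)$ be the sum of the symbols of $w$. For $t\le T$, every prefix of $w_t^\pm$ has sum at most $T+2$ in absolute value. The map $\varphi$ in \eqref{eq:phi} is $1$-Lipschitz, and
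\[
|\varphi(s)-s|\le(1-r)\cosh^2s\le(1-r)e^{2|s|}.
\]
Induction along the window gives
\[
|\artanh m(w_t^\pm)-hZ(w_t^\pm)|\le K(1-r)e^{2h(T+2)}\le\eps/4 .
\]
Hence
\begin{equation}\label{eq:static}
|m(w_t^\pm)-\tanh(hZ(w_t^\pm))|\le\eps/4\qquad(t\le T).
\end{equation}
Let $\sigma_t\in\{-1,0,1\}$ be the sum of the part of $v$ that is still in the window at time $t$. Then $Z(w_0^\pm)=\sigma_0\pm1$, and $Z(w_t^\pm)=\sigma_t+\sum_{i<t}y_i^\pm$ for $1\le t\le T$.

Suppose that $t\le n$ and $(y_i^+,y_i^-)=(+,-)$ for all $i<t$. Then $Z(w_t^+)\ge0\ge Z(w_t^-)$, and they are not both zero. By \eqref{eq:static}, $m(w_t^+)-m(w_t^-)\ge\eps/2$. The next pair of reports is therefore $(+,-)$ with probability at least $\eps^2/4$. So the first $n$ pairs are all $(+,-)$ with probability at least $2\chi$.

Condition on this event. As long as $t\le T$ and $\sum_{i<t}y_i^+\ge2$, we have $Z(w_t^+)\ge1$ and $m(w_t^+)\ge\eps/2$. The next report then has mean at least $\eps_0^2/2$. Compare the sum with a simple random walk of that drift started at $n$. It reaches $1$ by time $T$ with probability at most $\big((2-\eps_0^2)/(2+\eps_0^2)\big)^{n-1}\le1/4$. The symmetric statement holds for the other run.

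Thus, with probability at least $\chi$, we have $m(w_t^+)-m(w_t^-)\ge\eps/2$ for all $t<T$. Since $\beta^T\ge1/2$, the right side of \eqref{eq:couple} is at least $\chi\eps T/4>2/\eps$. This proves \eqref{eq:gap}. \qed

\section{Proof of Theorem \ref{thm:half}}\label{app:half}

We first study the window MDP with $r=1$, where $m(w)=\tanh(hZ(w))$ and $Z(w)$ is the sum of the symbols. Add $1$ to every cost. Then P1 costs $1+m(w)\in(0,2)$, and P2 costs $\gamma=1+\theta\ge2$. Let $\Phi\ge0$ be the resulting value function and $\Phi_{\max}$ its maximum. Asymptotic notation refers to $K\to\infty$, with $p$ and $c_M$ fixed and $\beta=1-K^{-2}$.

\emph{Step 1: $\Phi_{\max}\le\gamma K+o(K)$.} Let $j=\lceil\ln\ln K\rceil$. From any window, use the following policy in the window MDP.
\begin{enumerate}
\item Choose P1 until $j$ consecutive new reports are $-$.
\item Choose P2 for $K-j$ epochs. The window is now $-^j\,0^{K-j}$.
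\item Restart the clock at $t=0$ and write $\bar t=\min\{t,K\}$. Choose P1 as long as $t<K^3$ and $Z(w_t)\le-\eps\max\{j,\bar t\}/16$. Then continue optimally.
\end{enumerate}
Phase 1 has expected cost at most $2jb^{-j}=o(K)$, and phase 2 costs at most $\gamma K$. Before it stops, phase 3 costs at most
\[
\sum_{t<K^3}2e^{-h\eps\bar t/8}=O(1).
\]

While phase 3 lasts, $m(w_t)\le-1/2$ for large $K$. Its reports can therefore be coupled to lie below independent signs of mean $-\eps/2$. For $t\le j/4$ we have $Z(w_t)\le-j/2$, so the phase does not stop. For $t>j/4$, $Z(w_t)$ is at most the sum of the last $\bar t$ of these signs. The phase can stop at such a time $t<K^3$ only if this sum exceeds $-\eps\bar t/4$. By Hoeffding's inequality, the probability of stopping before time $K^3$ is at most
\[
\sum_{j/4<t<K^3}e^{-\eps^2\bar t/32}=o(1).
\]
Also $\beta^{K^3}\le e^{-K}$. Hence $\Phi_{\max}\le\gamma K+o(K)+o(1)\Phi_{\max}$, which proves the claim.

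\emph{Step 2: a bad road is rarely used.} Freeze the real road in the bad state, so that reports from P1 are independent with mean $\eps$. Take any greedy policy and any stationary law of the window process. We show that $\Pr[a_0=1]=o(1)$, uniformly over these choices. Put
\[
n=\lceil K^{1/2}\rceil,\qquad L=\lceil K^{3/4}\rceil,\qquad M=\lfloor K/2\rfloor,\qquad N=\lceil\gamma K\rceil .
\]

Call a window \emph{dense} if it has at least $n$ nonzero symbols. The nonzero symbols of $w_t$ form an initial segment of an independent sequence of mean $\eps$, namely the reports of the successive trips on P1 from time $t-K$ on. By Hoeffding's inequality and a union bound over the length of the segment,
\[
\Pr[w_t\text{ is dense and }Z(w_t)<\eps n/2]\le\sum_{i\ge n}e^{-\eps^2i/8}.
\]
Hence $\zeta:=E[(1-m(w_t))\one_{\{w_t\text{ dense}\}}]$ decays faster than any power of $K$.

Let $C_t=2$ if $a_t=1$, and $C_t=\gamma$ if $a_t=2$. The window MDP describes a trip on P2 exactly. For a trip on P1, it uses $m(w_t)$ in place of the true mean $1$. Since the policy is greedy,
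\[
\Phi(w_t)\ge C_t+\beta E_t\Phi(w_{t+1})-(1-m(w_t))(1+\Phi_{\max}).
\]
Let $\tau$ be the first $t\ge0$ at which $w_t$ is not dense, and put $\Sigma=\sum_{t<\min\{\tau,N\}}C_t$. Sum the last inequality, with discounting, up to this bounded stopping time. For every event $\mathcal A$ determined by $w_0$, we get
\[
\Phi_{\max}\Pr[\mathcal A]\ge\beta^NE[\Sigma\one_{\mathcal A}]-N(1+\Phi_{\max})\zeta .
\]
As $\beta^N\to1$, Step 1 gives
\begin{equation}\label{eq:budget}
E[\Sigma\one_{\mathcal A}]\le\gamma K\Pr[\mathcal A]+o(K).
\end{equation}

Let $\mathcal A$ be the event that at least $n$ of the epochs $-L,\dots,-1$ used P1. Let $Y$ count the trips on P1 in epochs $0,\dots,M-1$. On $\mathcal A$ we have $\tau>K-L\ge M$. If $\tau\le N$, the window $w_\tau$ shows that at least $K-L-n$ epochs in $[0,\tau)$ used P2. If $\tau>N$, then $\Sigma\ge2N\ge\gamma K+2Y$. In both cases,
\[
\Sigma\ge\gamma(K-L-n)+2Y\qquad\text{on }\mathcal A .
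\]
By \eqref{eq:budget}, $E[Y\one_{\mathcal A}]=o(K)$.

In any $L$ consecutive epochs, at most $n$ trips on P1 have fewer than $n$ trips on P1 among their $L$ preceding epochs. By stationarity, $\Pr[a_0=1,\ \mathcal A^c]\le n/L=o(1)$. It follows that $E[Y\one_{\{a_0=1\}}]=o(K)$. Counting each pair of trips from its earlier member, and using stationarity again,
\[
(M\Pr[a_0=1])^2=(E[Y])^2\le E[Y^2]\le2M\,E[Y\one_{\{a_0=1\}}]=o(K^2).
\]
Thus $\Pr[a_0=1]=o(1)$.

\emph{Step 3: passing to $q<1$.} Fix $K$ so large that the probability in Step 2 is less than $\delta$. Suppose the conclusion is false along a sequence $q_i\to1$. There are finitely many policies, so along a subsequence the offending policy is constant and the laws of $(S_t,w_t)$ converge. The solution of \eqref{eq:Q} is continuous in $r\in(0,1]$, so this policy is greedy for $r=1$. The limit law is stationary for the frozen road and gives the bad state probability $1/2$. Conditioned on that state, it is a stationary law of the kind considered in Step 2. So P2 has limiting probability greater than $(1-\delta)/2$, a contradiction. \qed

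\end{document}
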